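# LIMITS OF GLOBAL IDENTIFIABILITY OF OVERCOMPLETE DICTIONARY LEARNING VIA L1 AND ARBITRARY DICTIONARY PENALTIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For square dictionaries, volume minimization under $\ell_1$ constraints identifies a sparse factorization under a condition on the coefficients alone. Sun & Huang (2025) proposed an extension to $m\times k$ dictionaries with $k>m$. We study how far guarantees of this kind can go. Their scattering condition forces every sample to use at most one atom, so their sample complexity theorem is false for sparsity $s\ge2$. Our main result is that no other dictionary penalty repairs this. Consider any criterion that depends arbitrarily on the dictionary and monotonically on the $\ell_p$ norms of the coefficient rows, $0<p<\infty$. If $k>m\ge2$, every atom is used, and some sample uses two atoms, then the criterion fails to identify the factorization exactly for some full-spark dictionary.

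For $p=1$ the obstruction extends to invertible linear images of dictionaries with coherence $\sqrt{2/m}$, where for fixed $s\geq2$ it begins at $k\asymp m^{3/2}$. Under the sparse-Gaussian model with polynomially many samples, the following hold with high probability. If $m=2\cdot4^j$ and $16m^{3/2}\le k\le m^2/8$, every such criterion fails on one of these dictionaries. If $k\le10^{-6}m^{3/2}/s^4$, a constrained version of the Sun–Huang criterion succeeds on all of them.

## 1 INTRODUCTION

In dictionary learning (DL) one observes $X=AS$ and seeks the dictionary $A\in\mathbb R^{m\times k}$ and the sparse coefficients $S\in\mathbb R^{k\times n}$. Replacing $A$ by $GA$, with $G$ invertible, changes the coordinates of the data but not the set of sparse representations. It is therefore natural to ask for a criterion that succeeds whatever $G$ is. Volume minimization does this in the complete case $k=m$. We ask whether any criterion built on norms of the coefficient rows can do it in the overcomplete case $k>m$.

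We write $a_c$ for a column (atom) of a dictionary, $S_c$ for a row of a coefficient matrix, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The matrix $\widetilde S$ is $S$ with its rows scaled to unit $\ell_1$ norm. A dictionary has *full spark* if any $m$ atoms are linearly independent. It is *$\mu$-incoherent* if it has rank $m$, unit atoms, and $|a_c^\top a_{c'}|\le\mu$ for $c\ne c'$.

### 1.1 PRIOR WORK ON IDENTIFIABILITY AND ITS LIMITS

Call a matrix *monomial* if it is a permutation matrix times an invertible diagonal matrix. Dictionaries $A$ and $AM$ with $M$ monomial are *equivalent*. We use the two notions of identifiability in Sun & Huang (2025).

**Definition 1** (Identifiability). Consider minimizing $q(B,T)$ over $B\in\mathbb R^{m\times k}$ and $T\in\mathbb R^{k\times n}$ with $BT=AS$. The criterion $q$ *identifies $(A,S)$* if a minimizer exists and every minimizer is $(AM,M^{-1}S)$ with $M$ monomial. It *identifies the dictionary* if a minimizer exists and every minimizer has $B$ equivalent to $A$.

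Under a hard sparsity constraint, a spark condition and enough samples give uniqueness (Aharon et al., 2006; Hillar & Sommer, 2015). For the relaxation

$$\text{minimize }\|T\|_1\quad\text{subject to } X=BT,\ \|b_c\|_2\le1, \tag{1}$$

local correctness is known for incoherent dictionaries (Gribonval & Schnass, 2010; Geng & Wright, 2014). For $k=m$, Hu & Huang (2023) showed that

$$\text{minimize }|\det B|\quad\text{subject to } X=BT,\ \|T_c\|_1\le1 \tag{2}$$

identifies $(A,S)$ for every invertible $A$ once $S$ is sufficiently scattered. Poe et al. (2026) extend this to linear systems and leave their overcomplete regime open. For $k>m$, Sun & Huang (2025) proposed

$$\text{minimize }\tfrac12\log\det BB^\top+\max_{\|d\|_2^2=m}\sum_c d_c\|T_c\|_1\quad\text{subject to }X=BT. \tag{3}$$

Their main hypothesis, again on $S$ alone, includes the requirement

$$\mathcal B_m\subseteq\operatorname{cell}(\widetilde S):=\{\widetilde S\theta:\|\theta\|_\infty\le1\}. \tag{4}$$

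Here $\mathcal B_m$ consists of the vectors $\operatorname{Diag}(\|q_1\|_2,\dots,\|q_k\|_2)^\dagger Qy$, where $Q\in\mathbb R^{k\times m}$ has rows $q_c$, $Q^\top Q=I$, and $\|y\|_2=1$.

The negative results we know are of two kinds. Some concern one objective: Wang et al. (2020) give a numerical example in which an orthogonal dictionary is not a global $\ell_1$ minimizer, and Dorrell (2026) derives constraints on the features of optimal nonnegative $\ell_1$ solutions. Others show that the data lack information, because of noise (Jung et al., 2016) or because the sparse model is not unique (Awasthi & Vijayaraghavan, 2018). We know of no earlier lower bound that covers all dictionary penalties on noiseless data with a unique sparse factorization.

### 1.2 THIS PAPER

We consider the following class of criteria.

**Definition 2** (Row criterion). A *gauge* is a continuous function $N:\mathbb R^n\to[0,\infty)$ such that $N(tx)=|t|N(x)$, and $N(x)<N(y)$ whenever $|x|\le|y|$ entrywise and $|x|\ne|y|$. A *row criterion* with gauge $N$ has the form

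$$q(B,T)=F\big(B,N(T_1),\dots,N(T_k)\big),$$

where $F$ is extended-real-valued and nondecreasing in each of its last $k$ arguments. If $N=\|\cdot\|_1$, we call $q$ an *$\ell_1$ criterion*.

Every $\ell_p$ norm or quasi-norm with $0<p<\infty$ is a gauge. Problems (1)–(3) are $\ell_1$ criteria. The dependence on $B$ is unrestricted: it may be discontinuous, intractable, or tailored to the dictionaries of interest. Our contributions are these.

1. For $2\le m<k$, suppose $S$ has no zero row and some column has two nonzeros. Then no row criterion identifies $(A,S)$ for all full-spark $A$ (Theorem 1). For $S$ of rank $k$, condition (4) holds exactly when all columns are 1-sparse, and it is necessary for (3) to identify every full-spark dictionary (Theorem 2). So (4) excludes all overlap between rows, yet it cannot be weakened without restricting the dictionary.
2. For $m=2\cdot4^j$ and $16m^{3/2}\le k\le m^2/8$, we construct a $\sqrt{2/m}$-incoherent $A$ such that every $\ell_1$ criterion fails on some $GA$, given enough sparse-Gaussian samples with $s\ge2$. The condition number of $G$ is polynomial in $k$, and (3) fails on $A$ itself (Theorem 3).
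3. The exponent $3/2$ is sharp for fixed $s$. If $s^4\mu(1+\mu^2k)\le10^{-5}$, a constrained form of (3) succeeds on all invertible linear images of all $\mu$-incoherent dictionaries, from $O(k^2\log k)$ sparse-Gaussian samples (Theorem 4).

## 2 NON-IDENTIFIABILITY ANALYSIS

We first remove the scaling freedom from (3). We then give a deterministic obstruction for all row criteria, followed by a probabilistic one for incoherent dictionaries.

### 2.1 OPTIMAL SCALING

For $Z\in\mathbb R^{m\times k}$ of rank $m$, define

$$\Lambda(Z)=\min_{|\det L|=1}\sum_c\|Lz_c\|_2 .$$

The minimum exists because the sum is a norm of $L$. Differentiating along $e^{tH}L$ for traceless $H$ shows that, at a minimizer, $\sum_{z_c\ne0}Lz_c(Lz_c)^\top/\|Lz_c\|_2$ is a multiple of $I$. After multiplying $L$ by a scalar, we obtain unit vectors $u_c$ and weights $w_c\ge0$ with

$$Lz_c=w_cu_c,\qquad\sum_cw_cu_cu_c^\top=I,\qquad\sum_cw_c=m,\qquad\Lambda(Z)=m|\det L|^{-1/m}. \tag{5}$$

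This is the $\ell_1$ position of Lewis (1978). We call $(L,U,w)$ a *Lewis form* of $Z$. It remains one when $L$ and $U$ are multiplied on the left by the same orthogonal matrix.

**Lemma 1.** *Let $X$ have rank $m$. To a factorization $X=BT$ associate $Z=B\operatorname{Diag}(\|T_1\|_1,\dots,\|T_k\|_1)$. Every solution of (3) minimizes $\Lambda(Z)$ over all factorizations. Conversely, a minimizer of $\Lambda(Z)$ for which $Z$ has no zero column can be rescaled to a solution of (3).*

*Proof.* Put $v=(\det BB^\top)^{1/2}$ and $x=(m\sum_c\|T_c\|_1^2)^{1/2}$, so the objective of (3) is $\log v+x$. The choice $L=v^{1/m}(BB^\top)^{-1/2}$ and Cauchy–Schwarz give $\Lambda(Z)\le v^{1/m}x$. Hence

$$\log v+x\ge m\log(\Lambda(Z)/x)+x\ge m\log(\Lambda(Z)/m)+m .$$

Now set $b_c$ and $T_c$ to zero whenever $z_c=0$, and rescale the other pairs so that $\|T_c\|_1=\sqrt{w_c}$. This preserves $X$ and $Z$. By (5), it gives $x=m$ and $v=(\Lambda(Z)/m)^m$, so the lower bound is attained. □

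### 2.2 DETERMINISTIC ANALYSIS

Fix a gauge $N$, a set $\mathcal S$ of coefficient matrices, and budgets $\rho_c>0$ such that $N(S_c)\ge\rho_c$ for all $S\in\mathcal S$ and all $c$. Write $A\rightsquigarrow B$ if every $S\in\mathcal S$ admits a $T$ with

$$AS=BT\quad\text{and}\quad N(T_c)\le\rho_c\ \text{ for all }c .$$

Thus $B$ can encode the data of $A$ without spending more on any row than it spends on its own data. Clearly $A\rightsquigarrow B$ implies $GA\rightsquigarrow GB$. The next lemma adapts the acyclicity argument of revealed preference theory (Houthakker, 1950).

**Lemma 2** (Cycles). *Suppose $A^{(0)}\rightsquigarrow A^{(1)}\rightsquigarrow\dots\rightsquigarrow A^{(l)}=A^{(0)}$, and these dictionaries are not all equivalent. For every row criterion with gauge $N$, there is a $t$ such that $(A^{(t)},S)$ is identified for no $S\in\mathcal S$.*

*Proof.* Otherwise, for each $t$ modulo $l$, choose $S^{(t)}\in\mathcal S$ such that $(A^{(t)},S^{(t)})$ is identified. Let $(A^{(t)}M_t,M_t^{-1}S^{(t)})$ be a minimizer, with value $v_t$.

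Write $A^{(t-1)}S^{(t-1)}=A^{(t)}T$ with $N(T_c)\le\rho_c\le N(S^{(t)}_c)$. By homogeneity and monotonicity, the factorization $(A^{(t)}M_t,M_t^{-1}T)$ has value at most $v_t$. Thus $v_{t-1}\le v_t$ for every $t$, and all these values are equal. That factorization is then a minimizer for the data $A^{(t-1)}S^{(t-1)}$. So $A^{(t)}$ is equivalent to $A^{(t-1)}$ for every $t$, a contradiction. □

To check inequivalence we use the following observation.

(∗) *If $g$ is positive diagonal and some nonzero atom of $A$ is not an eigenvector of $g$, then $gA$ is not equivalent to $A$.*

Otherwise $g$ would permute the lines spanned by the atoms. Some power of $g$ would fix all of them, and that power has the same eigenvectors as $g$.

We also need a degeneration. Let $A$ have full spark, with $2\le m<k$, and fix $\sigma\in\{\pm1\}$. Change coordinates so that atoms $1,3,\dots,m+1$ become $e_1,\dots,e_m$. Every other atom then has a nonzero first entry. Multiply on the left by $\operatorname{Diag}(1,\epsilon,\dots,\epsilon)$. Divide atoms $3,\dots,m+1$ by $\epsilon$, scale atom 2 to have first entry $\sigma$, and multiply any atoms beyond $m+1$ by $\epsilon$. The result is a full-spark matrix $A_\epsilon=G_\epsilon AD_\epsilon$, with $D_\epsilon$ diagonal, such that

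$$\lim_{\epsilon\to0}A_\epsilon=A_0:=[\,e_1,\ \sigma e_1,\ e_2,\dots,e_m,\ 0,\dots,0\,]. \tag{6}$$

The line spanned by each atom of $A_\epsilon$ tends to a coordinate axis.

**Theorem 1.** *Let $2\le m<k$, let $A$ be any full-spark dictionary, and let $N$ be a gauge. Suppose $S$ has no zero row and has a column with at least two nonzeros. There is an invertible diagonal $D$ such that, for every row criterion with gauge $N$, some invertible $G$ makes $(GAD,S)$ unidentified.*

*Proof.* Take $\mathcal S=\{S\}$ and $\rho_c=N(S_c)$. Relabel so that $S_{1j}S_{2j}\ne0$ for some $j$, and use (6) with $\sigma=-\operatorname{sign}(S_{1j}S_{2j})$.

*A step that reduces volume.* Obtain $S'$ from $S$ by moving both $S_{1j}$ and $S_{2j}$ toward zero by $\min(|S_{1j}|,|S_{2j}|)$. Then $A_0S'=A_0S$, and there is $\alpha\in(0,1)$ with $N(S'_c)<\alpha\rho_c$ for $c=1,2$. Choose $\beta>1$ with $\alpha\beta^{m-1}<1$, and put $g=\operatorname{Diag}(\alpha,\beta,\dots,\beta)$.

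Let $T_c=S'_c/\alpha$ for $c\le2$ and $T_c=S_c/\beta$ otherwise. Then $gA_0T=A_0S$, and $N(T_c)<\rho_c$ for every $c$. The matrix

$$T_\epsilon=T+(gA_\epsilon)^\dagger(A_\epsilon S-gA_\epsilon T)$$

satisfies $gA_\epsilon T_\epsilon=A_\epsilon S$. It tends to $T$ because $gA_0$ has rank $m$. By continuity of $N$, we may fix $\epsilon>0$ such that $A':=A_\epsilon$ satisfies $A'\rightsquigarrow gA'$.

*Closing the cycle.* Let $J$ be the cyclic shift of the $m$ coordinates. For large $K$, the coefficients $K^{-1}(JA')^\dagger A'S$ show that $A'\rightsquigarrow KJA'$. For every $\nu\ge1$ we therefore have

$$A'\rightsquigarrow gA'\rightsquigarrow\dots\rightsquigarrow g^\nu A'\rightsquigarrow Kg^\nu JA'. \tag{7}$$

Concatenate $m$ copies of this chain, multiplied on the left by successive powers of $Kg^\nu J$. The endpoint is

$$(Kg^\nu J)^mA'=\lambda A',\qquad\lambda=K^m(\det g)^\nu .$$

Since $\det g<1$, a large $\nu$ gives $\lambda\le1$. The coefficients $\lambda S$ then give $\lambda A'\rightsquigarrow A'$.

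Atom 2 of $A'$ has a nonzero first entry and is not parallel to $e_1$, so (∗) applies. Lemma 2 completes the proof, with $D=D_\epsilon$. □

The criterion in Theorem 1 may be designed with knowledge of $A$, $D$ and $S$. In contrast, for $k=m$ and sufficiently scattered $S$, problem (2) succeeds for all $G$ and $D$. One extra atom destroys this property.

**Theorem 2.** *Let $2\le m<k$ and let $S$ have rank $k$. The following are equivalent.*

1. *The scattering inclusion (4) holds.*
2. *Every column of $S$ has at most one nonzero.*
3. *Problem (3) identifies the dictionary from $AS$ for every full-spark $A$.*
4. *Some row criterion identifies $(A,S)$ for every full-spark $A$.*

*Proof that 1 ⇔ 2.* Fix $c\ne c'$. Let $Q$ have rows $q_c=e_1/\sqrt2$ and $q_{c'}=\pm e_1/\sqrt2$. Let $m-1$ other rows be $e_2,\dots,e_m$, and let the rest be zero. This is possible because $k>m$. Taking $y=e_1$ shows that $e_c\pm e_{c'}\in\mathcal B_m$.

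If $\widetilde S\theta=e_c\pm e_{c'}$ with $\|\theta\|_\infty\le1$, then $\theta$ equals $\operatorname{sign}S_c$ on the support of $S_c$ and $\pm\operatorname{sign}S_{c'}$ on that of $S_{c'}$. Both signs are achievable only if the supports are disjoint. Conversely, disjoint supports give $\operatorname{cell}(\widetilde S)=[-1,1]^k\supseteq\mathcal B_m$. □

The other implications are proved in Appendix A.

### 2.3 OVERCOMPLETENESS ANALYSIS

**Assumption 1** (Sparse-Gaussian model). The columns of $S\sim\mathcal{SG}(s)$ are independent. Each has a uniformly random support of size $s$, with independent standard normal entries on it.

Theorem 2 of Sun & Huang (2025) asserts that (4) holds in this model with probability tending to one as $n$ grows, provided $s<m$. The argument just given, which does not use the rank of $S$, shows that the probability is zero whenever $2\le s<m<k$.

One could still hope that Theorem 1 reflects only extreme scalings, or dictionaries on which $\ell_1$ decoding already fails. The next result rules this out.

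**Theorem 3.** *Let $m=2\cdot4^j$ and $16m^{3/2}\le k\le m^2/8$. There is a $\sqrt{2/m}$-incoherent $A\in\mathbb R^{m\times k}$ with the following property. For every $2\le s\le k$, every $n$, and every $\ell_1$ criterion, there is a nonrandom $G$ of condition number at most $k^{13}$ such that, for $S\sim\mathcal{SG}(s)$,*

$$\Pr\big[(GA,S)\text{ is identified}\big]\le4k\exp\big(-c_1n(s/k)^3\big).$$

*Here $c_1>0$ is an absolute constant. For criterion (3), one may take $G=I$.*

*Proof sketch.* Split $\mathbb R^m$ into two halves. Each coordinate of the first half is used by just two atoms. When those two occur with opposite signs, we cancel part of their coefficients. This lets the first half of the dictionary shrink by a relative amount of order $s/k$.

The cancellation leaves a residual in the second half. Encoding it costs a factor of order $\sqrt m$ in $\ell_1$ norm, and the cost from $m/2$ pairs is spread over about $k$ atoms. The second half therefore grows by a relative amount of order $(s/k)\,m^{3/2}/k$. Volume decreases once $k\gg m^{3/2}$, and exchanging the halves closes a cycle. Appendix B gives the full proof. □

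The failure is not caused by ambiguous data. If $2s<1+\sqrt{m/2}$, basis pursuit with the known dictionary $GA$ recovers every $s$-sparse vector (Donoho & Elad, 2003). With enough samples, the $s$-sparse factorization is also unique (Hillar & Sommer, 2015).

## 3 A MATCHING GUARANTEE VIA CONSTRAINED VOLUME MINIMIZATION

Let $\mathcal C_\mu$ be the set of matrices $GAD$, where $G$ is invertible, $A$ is $\mu$-incoherent, and $D$ is positive diagonal with largest entry at most twice its smallest. Consider

$$\text{minimize }\Lambda(B)\quad\text{subject to }X=BT,\quad\|T_c\|_1\le1\ \text{ for all }c,\quad B\in\mathcal C_\mu. \tag{8}$$

This is an $\ell_1$ criterion. By Lemma 1, its objective is that of (3) with the scaling optimized out. The additional ingredient is the constraint $B\in\mathcal C_\mu$.

**Theorem 4.** *Let $m<k$ and $s^4\mu(1+\mu^2k)\le10^{-5}$, and let $S\sim\mathcal{SG}(s)$. With probability at least $1-4k^2\exp(-c_2n/k^2)$, problem (8) identifies $(GA,S)$ simultaneously for all invertible $G$ and all $\mu$-incoherent $A$. Here $c_2>0$ is an absolute constant.*

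*Proof sketch.* Put the true and competing dictionaries in Lewis form. Incoherence keeps every Lewis weight at least $1/(1+4\mu^2k)$, which prevents null vectors of the competitor from concentrating on a few atoms. This controls the part of the competing coefficients that is not linear in $S$. We obtain a trace bound on the map between the two Lewis forms. As in Sun & Huang (2025), the arithmetic–geometric mean inequality turns a trace bound into a volume bound. Appendix C gives the full proof. □

**Corollary 1.** *Let $m=2\cdot4^j$, $s\ge2$, and $S\sim\mathcal{SG}(s)$ with $n\ge Ck^3\log k$, for a large absolute constant $C$. Consider all invertible linear images of $\sqrt{2/m}$-incoherent $m\times k$ dictionaries.*

- *If $m<k\le10^{-6}m^{3/2}/s^4$, one $\ell_1$ criterion identifies the factorization for all of them, with probability at least $1-1/k$.*
- *If $16m^{3/2}\le k\le m^2/8$, every $\ell_1$ criterion fails to do so for some fixed one of them, with probability at least $1-1/k$.*

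*Proof.* For $\mu=\sqrt{2/m}$ and $k>m$, we have $\mu(1+\mu^2k)\le5k/m^{3/2}$. Apply Theorems 3 and 4. □

## 4 CONCLUSION

Identifiability under a condition on the coefficients alone does not extend from complete to overcomplete DL, for any row criterion, beyond 1-sparse data. For linear images of $\sqrt{2/m}$-incoherent dictionaries and fixed sparsity $s\ge2$, $\ell_1$ criteria can succeed up to order $m^{3/2}$ atoms, and this exponent cannot be raised.

These are worst-case statements about exact recovery. They do not exclude approximate recovery, or success on random dictionaries with balanced coefficients, as in the experiment of Sun & Huang (2025). For criteria other than (3), they concern recovery of both factors. We leave open the optimal dependence on $s$, and whether the constraint $B\in\mathcal C_\mu$ can be removed from Theorem 4.

## A PROOF OF THEOREM 2

We have shown 1 ⇔ 2, and Theorem 1 gives 4 ⇒ 2. For $|\det L|=1$ and $X=BT$, define the *cost* of $(L,B,T)$ as $\sum_c\|Lb_c\|_2\|T_c\|_1$. Let $\phi(X)$ be its infimum. By Lemma 1, each solution of (3) attains $\phi(X)$ for a suitable $L$. The triangle inequality gives

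$$\sum_c\|Lb_c\|_2\|T_c\|_1\ge\sum_j\|Lx_j\|_2. \tag{9}$$

This comparison with one atom per sample is familiar from Bach et al. (2008).

**2 ⇒ 3 and 4.** If the columns of $S$ are 1-sparse, $(A,S)$ attains equality in (9) for every $L$. It therefore minimizes the cost for a suitable $L$, and rescales to a solution of (3).

Any other solution must also attain equality in (9), so each nonzero $T_{cj}b_c$ is a positive multiple of $x_j$. The data occupy $k$ distinct lines and $B$ has $k$ atoms. Each line thus contains exactly one atom, and that atom is nonzero. It follows that $(B,T)=(AM,M^{-1}S)$ with $M$ monomial.

**3 ⇒ 2.** Suppose column $j$ has two nonzeros, and relabel so that $S_{1j}S_{3j}\ne0$. Use (6), choosing $\sigma$ so that $S_{1j}+\sigma S_{2j}\ne0$. Put $X_\epsilon=A_\epsilon S$. The limit $X_0$ has rank $m$, and its $j$th column $x$ lies on no coordinate axis.

Any factorization $X_0=BT$ gives $X_\epsilon=B\big(T+B^\dagger(X_\epsilon-X_0)\big)$. Hence $\limsup_{\epsilon\to0}\phi(X_\epsilon)\le\phi(X_0)$.

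If statement 3 holds, $\phi(X_\epsilon)$ is attained by a triple $(L_\epsilon,B_\epsilon,T_\epsilon)$ in which $B_\epsilon$ is $A_\epsilon$ with normalized atoms. By (9) and the rank of $X_0$, the matrices $L_\epsilon$ are bounded as $\epsilon\to0$. Since $|\det L_\epsilon|=1$, their inverses are bounded too. The bound on the cost then bounds $T_\epsilon$.

A subsequence therefore converges to a triple that attains $\phi(X_0)$ and has all its atoms in $\{\pm e_1,\dots,\pm e_m\}$. As $k>m$, two atoms are parallel. Merging their rows frees an atom without raising the cost. Set the freed atom equal to $x$, and use it alone for column $j$. This strictly lowers the cost, because the old representation of $x$ used nonparallel atoms. That contradicts optimality. □

## B PROOF OF THEOREM 3

We use two published facts.

**Mutually unbiased bases** (Calderbank et al., 1997). If $d\ge4$ is a power of 4, then $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$.

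**Bernstein's inequality** (Boucheron et al., 2013, Section 2.8). If $\xi_1,\dots,\xi_n$ are independent and $\mathbb E|\xi_j|^l\le\theta\,l!/2$ for all integers $l\ge2$, then

$$\Pr\Big[\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|>t\Big]\le2\exp\Big(-\frac{t^2}{2(n\theta+t)}\Big). \tag{10}$$

The moment condition holds if $|\xi_j|$ is bounded by the absolute value of a standard normal variable times an independent Bernoulli variable of mean at most $\theta$.

**The dictionary.** Put $d=m/2$ and $\mu=d^{-1/2}$. List the unbiased bases one after another, and let $x_1,\dots,x_k$ be the first $k$ vectors. There are enough because $k\le d^2/2$. In $\mathbb R^d\oplus\mathbb R^d$, define

$$a_c=\begin{cases}\big(\sqrt\mu\,e_{\lceil c/2\rceil},\ \sqrt{1-\mu}\,x_c\big),&c\le2d,\\ (0,\ x_c),&c>2d.\end{cases}$$

Since $x_{2i-1}\perp x_{2i}$ for $i\le d$, these unit vectors have pairwise inner products at most $\mu$ in absolute value.

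Let $b=\lfloor k/d\rfloor-2$. From $k\ge45d^{3/2}$ we get $b\ge44\sqrt d$. The indices $\mathcal L=\{2d+1,\dots,(b+2)d\}$ comprise $b$ complete bases, so

$$x_i=\frac1b\sum_{c\in\mathcal L}(x_i^\top x_c)\,x_c,\qquad|x_i^\top x_c|=\mu\qquad(i\le2d,\ c\in\mathcal L). \tag{11}$$

Using $(u+v)^2\ge u^2/2-v^2$ on the first $2d$ atoms gives

$$\|A^\top(y,z)\|_2^2\ge\mu\|y\|_2^2+(b-2)\|z\|_2^2 .$$

Thus $A$ has rank $m$, is $\mu$-incoherent, and satisfies $\|A^\dagger\|_2\le d^{1/4}$.

**Typical coefficients.** Put $r=n(s/k)\sqrt{2/\pi}=\mathbb E\|S_c\|_1$ and $\delta=s/(100k)$. For $i\le d$, let

$$H_i=\tfrac12\big(\|S_{2i-1}\|_1+\|S_{2i}\|_1-\|S_{2i-1}+S_{2i}\|_1\big).$$

This is the sum of $\min(|S_{2i-1,j}|,|S_{2i,j}|)$ over the columns where the two entries have opposite signs. Its mean is

$$\mathbb EH_i=(1-2^{-1/2})\frac{s-1}{k-1}\,r\ge14\delta r .$$

Let $\mathcal S$ consist of the matrices with $|\|S_c\|_1-r|\le\delta r$ for all $c$ and $H_i\ge10\delta r$ for all $i$. Apply (10) with $(\theta,t)=(s/k,\delta r)$ to the row norms, and with $(\theta,t)=(s^2/k^2,4\delta r)$ to the $H_i$. A union bound gives

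$$\Pr[S\notin\mathcal S]\le4k\exp\big(-c_1n(s/k)^3\big).$$

We use the relation $\rightsquigarrow$ for this $\mathcal S$, with $\rho_c=(1-\delta)r$.

**Lemma 3.** *Let $\alpha=1-8\delta$, $\beta=1+4\delta$, and $g=\operatorname{Diag}(\alpha I_d,\beta I_d)$. Then $A\rightsquigarrow gA$.*

*Proof.* Let $S\in\mathcal S$. In each pair of rows $2i-1,2i$ with $i\le d$, move entries of opposite sign toward zero by equal amounts, removing total mass $10\delta r$ from each row. The resulting rows $S'_c$ have the same pair sums as before, and

$$\|S'_c-S_c\|_1=10\delta r,\qquad\|S'_c\|_1\le(1-9\delta)r .$$

For $c\le2d$, set $T_c=S'_c/\alpha$. Then $\|T_c\|_1\le(1-\delta)r$, and the first $d$ rows of $gAT$ and $AS$ agree.

For $i\le2d$, put $R_i=\sqrt{1-\mu}\,(S_i-\beta T_i)$. We have

$$\|R_i\|_1\le\|S_i-S'_i\|_1+(\beta-\alpha)\|T_i\|_1\le22\delta r .$$

For $c\in\mathcal L$, define

$$T_c=\frac1\beta\Big(S_c+\frac1b\sum_{i\le2d}(x_i^\top x_c)R_i\Big),$$

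and let $T_c=S_c/\beta$ for the remaining rows. By (11), the last $d$ rows of $gAT$ and $AS$ also agree.

The correction inside the parentheses has norm at most $2d\cdot22\delta r\mu/b=44\sqrt d\,\delta r/b\le\delta r$. Therefore $\|T_c\|_1\le(1+2\delta)r/\beta\le(1-\delta)r$ for all $c>2d$. □

**The cycle.** Let $J$ exchange the two halves of $\mathbb R^m$, and put $K=k^2$. Each entry of $(JA)^\dagger A$ has absolute value at most $d^{1/4}$. So each row of $K^{-1}(JA)^\dagger AS$ has norm at most $d^{1/4}(1+\delta)r/k\le(1-\delta)r$, and $A\rightsquigarrow KJA$.

Note that $1/2\le\alpha\beta<1$. Let $\nu$ be the least integer with $\lambda:=K^2(\alpha\beta)^\nu\le1/2$. Two copies of the chain (7) lead from $A$ to $(Kg^\nu J)^2A=\lambda A$. The coefficients $\lambda S$ give $\lambda A\rightsquigarrow A$.

The atom $a_1$ is not an eigenvector of $g$. By (∗) and Lemma 2, every $\ell_1$ criterion has a member $GA$ of this cycle on which it fails for all $S\in\mathcal S$.

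Up to a scalar, $G$ is $g^t$ or $g^\nu Jg^t$ for some $0\le t\le\nu$. Its condition number is thus at most $(\beta/\alpha)^\nu$. The arithmetic–geometric mean inequality gives $\alpha\beta^2\le1$, so $\beta/\alpha\le(\alpha\beta)^{-3}$. Minimality of $\nu$ gives $(\alpha\beta)^{-\nu}\le4K^2$. The condition number is therefore at most $64k^{12}\le k^{13}$.

Finally, replacing $(X,B)$ by $(GX,GB)$ adds the constant $\log|\det G|$ to the objective of (3). Failure of (3) on $(GA,S)$ is thus equivalent to failure on $(A,S)$. □

## C PROOF OF THEOREM 4

We may assume that $\mathcal C_\mu$ is nonempty. Put

$$\kappa=1+4\mu^2k,\qquad\epsilon_1=32s^3\mu\kappa,\qquad\epsilon_2=32s^3\kappa/k .$$

The hypothesis gives $s^4\mu\kappa\le4\cdot10^{-5}$. An overcomplete dictionary has a singular Gram matrix, so Gershgorin's theorem gives $\mu\ge1/k$.

If $4\mu^2k\le1$, then $\kappa\le2$ and $\kappa^3/k\le4\mu\kappa$. Otherwise $\kappa^3/k\le8\mu^2\kappa^2\le4\mu\kappa$. In both cases,

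$$s\epsilon_1\le\frac1{100},\qquad s\kappa^2\epsilon_2\le\frac1{100}. \tag{12}$$

Let $\Sigma=\operatorname{sign}(S)$, taken entrywise.

**Lemma 4.** *With probability at least $1-4k^2\exp(-c_2n/k^2)$, the row norms $\|S_i\|_1$ are positive and within a factor 2 of each other, and for all $i\ne l$,*

$$\sum_{j:S_{lj}\ne0}|\widetilde S_{ij}|\le\frac{2s}k,\qquad|\widetilde S_i\Sigma_l^\top|\le\frac1{8k}. \tag{13}$$

*Proof.* Let $r=n(s/k)\sqrt{2/\pi}$. Apply (10) to the following sums.

| Sum | Mean | $\theta$ | $t$ |
|---|---|---|---|
| $\lVert S_i\rVert_1$ | $r$ | $s/k$ | $r/4$ |
| $\sum_{j:S_{lj}\ne0}\lvert S_{ij}\rvert$ | at most $rs/k$ | $s^2/k^2$ | $rs/(2k)$ |
| $S_i\Sigma_l^\top$ | $0$ | $s^2/k^2$ | $3r/(32k)$ |

There are at most $2k^2$ sums. Each deviates from its mean by more than $t$ with probability at most $2\exp(-c_2n/k^2)$. If none does, the row norms lie in $[3r/4,5r/4]$, and dividing by them gives (13). □

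From now on we assume this event. The rest of the argument is deterministic.

**Lemma 5.** *Let $(L,U,w)$ be a Lewis form of a matrix in $\mathcal C_\mu$. Then:*

1. *$1/\kappa\le w_c\le1$ for all $c$;*
2. *$\|u_c\pm u_i\|_2\ge1/(2\kappa)$ for $c\ne i$;*
3. *if $Uz=0$, then $|z_c|\le2\mu\kappa w_c\|z\|_1$ for all $c$.*

*Proof.* From $\sum_iw_i(u_i^\top u_c)^2=1$ we get $w_c\le1$. Write the matrix as $GAD$ and set $f_c=(LG)^{-\top}a_c/D_{cc}$. Then

$$w_cf_c^\top u_c=1,\qquad|w_if_c^\top u_i|\le2\mu\quad(i\ne c).$$

By (5), $\|f_c\|_2^2=\sum_iw_i(f_c^\top u_i)^2\le\kappa/w_{\min}$. For an index $c$ of minimal weight, $1\le w_c^2\|f_c\|_2^2\le\kappa w_{\min}$. This proves part 1, and shows that $\|f_c\|_2\le\kappa$ for every $c$.

Part 2 follows from $f_c^\top(u_c\pm u_i)\ge1-2\mu\kappa\ge1/2$. For part 3, the equation $f_c^\top Uz=0$ gives $|z_c|/w_c\le\sum_{i\ne c}2\mu|z_i|/w_i\le2\mu\kappa\|z\|_1$. □

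**Lemma 6.** *Let $(L,U,w)$ and $(L',V,w')$ be Lewis forms of two matrices in $\mathcal C_\mu$. If $Y\in\mathbb R^{m\times k}$ and $\Theta\in\mathbb R^{k\times n}$ satisfy $Y\widetilde S=U\Theta$, then*

$$\sum_iv_i^\top y_i\le\|\Theta\|_1 .$$

*If equality holds, then $Y=UW$ and $\Theta=W\widetilde S$ for a matrix $W$ with at most one nonzero in each row.*

*Proof.* Put $\gamma_{ci}=u_c^\top v_i$ and $I_c=\{i:|\gamma_{ci}|>1/(4s)\}$. By (5), $\sum_iw'_i\gamma_{ci}^2=1$ and $\sum_cw_c\gamma_{ci}^2=1$. Together with Lemma 5, these identities give

$$|I_c|\le16s^2\kappa,\qquad\sum_{c:\,i\in I_c}w_c\le16s^2. \tag{14}$$

By (13) and (14), for all $c$ and $i$,

$$\widetilde S_i\text{ has }\ell_1\text{ mass at most }\epsilon_2\text{ on the columns of }S\text{ whose support meets }I_c\setminus\{i\}. \tag{15}$$

In a matrix indexed by two atoms, call position $(c,i)$ *near* if $i\in I_c$. In a matrix indexed by an atom and a sample, call $(c,j)$ *near* if the support of column $j$ of $S$ meets $I_c$. All other positions are *far*. Superscripts $\mathrm n$ and $\mathrm f$ denote restriction to near and far positions.

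*Step 1: the linear part of $\Theta$.* By (13), $\widetilde S\Sigma^\top=I+E$, where the absolute row sums of $E$ are at most $1/8$. Define

$$W=\Theta\Sigma^\top(I+E)^{-1},\qquad R=\Theta-W\widetilde S .$$

Then $UW=Y$, $UR=0$, and $R\Sigma^\top=0$. Write $\Delta=\|\Theta^{\mathrm f}\|_1$ and $\Omega=\|W^{\mathrm f}\|_1$.

The matrix $W^{\mathrm n}\widetilde S$ vanishes at far positions. Hence $R^{\mathrm f}=\Theta^{\mathrm f}-(W^{\mathrm f}\widetilde S)^{\mathrm f}$ and $\|R^{\mathrm f}\|_1\le\Delta+\Omega$.

By (14), the near rows of any sample have total weight at most $16s^3$. Part 3 of Lemma 5, applied to each column of $R$, gives $\|R^{\mathrm n}\|_1\le\epsilon_1\|R\|_1$. Using $\epsilon_1\le1/2$ for the first bound below and (15) for the second, we obtain

$$\|R^{\mathrm n}\|_1\le2\epsilon_1(\Delta+\Omega),\qquad\|(W^{\mathrm f}\widetilde S)^{\mathrm n}\|_1\le\epsilon_2\Omega. \tag{16}$$

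*Step 2: far entries.* Since $R^{\mathrm f}\Sigma^\top=-R^{\mathrm n}\Sigma^\top$,

$$W^{\mathrm f}(I+E)=\big[(W^{\mathrm f}\widetilde S)^{\mathrm n}+\Theta^{\mathrm f}+R^{\mathrm n}\big]\Sigma^\top .$$

Each column of $\Sigma$ has at most $s$ nonzeros, so multiplying by $\Sigma^\top$ increases the $\ell_1$ norm by a factor of at most $s$. Therefore

$$\tfrac78\Omega\le s\big[\epsilon_2\Omega+\Delta+2\epsilon_1(\Delta+\Omega)\big].$$

By (12), $\Omega\le2s\Delta$.

Now $\Theta^{\mathrm n}=W^{\mathrm n}\widetilde S+(W^{\mathrm f}\widetilde S)^{\mathrm n}+R^{\mathrm n}$. Equations (12) and (16) yield

$$\|\Theta\|_1\ge\|W^{\mathrm n}\widetilde S\|_1+0.9\Delta. \tag{17}$$

On the other hand, the far positions contribute at most $\Omega/(4s)\le\Delta/2$ to $\sum_{c,i}\gamma_{ci}W_{ci}$. Thus

$$\sum_iv_i^\top y_i=\sum_{c,i}\gamma_{ci}W_{ci}\le\sum_c\sum_{i\in I_c}|\gamma_{ci}||W_{ci}|+0.5\Delta. \tag{18}$$

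*Step 3: near entries.* Fix $c$ with $I_c\ne\emptyset$, and let $i_c$ maximize $|\gamma_{ci}|$. For $i\ne i_c$, both $v_i$ and $v_{i_c}$ lie within $\sqrt{2-2|\gamma_{ci}|}$ of $u_c$, up to sign. Part 2 of Lemma 5, applied to $V$, gives

$$|\gamma_{ci}|\le1-\frac1{32\kappa^2}\qquad(i\ne i_c). \tag{19}$$

For each $i\in I_c\setminus\{i_c\}$, delete from $\widetilde S_i$ the entries in columns shared with another row of $I_c$. By (15), each such row loses mass at most $\epsilon_2$. The trimmed rows and the intact row $\widetilde S_{i_c}$ have disjoint supports. Consequently,

$$\Big\|\sum_{i\in I_c}W_{ci}\widetilde S_i\Big\|_1\ge|W_{ci_c}|+(1-2\epsilon_2)\sum_{i\in I_c\setminus\{i_c\}}|W_{ci}|. \tag{20}$$

Combining (17)–(20) with $2\epsilon_2\le1/(50\kappa^2)$ gives

$$\|\Theta\|_1-\sum_iv_i^\top y_i\ \ge\ 0.4\Delta+\frac1{100\kappa^2}\sum_c\sum_{i\in I_c\setminus\{i_c\}}|W_{ci}|\ \ge\ 0 .$$

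If the left side is zero, then $\Delta=0$, hence $\Omega=0$ and $R=0$. The double sum also vanishes, so each row of $W$ has at most one nonzero. □

*Proof of Theorem 4.* By Lemma 4, $Z=GA\operatorname{Diag}(\|S_1\|_1,\dots,\|S_k\|_1)$ belongs to $\mathcal C_\mu$. So $(Z,\widetilde S)$ is feasible for (8).

Let $(B,T)$ be any feasible pair. Take Lewis forms $(L',V,w')$ of $Z$ and $(L,U,w)$ of $B$. By polar decomposition, we may rotate the latter so that $P=LL'^{-1}$ is symmetric positive definite. Set

$$Y=LZ=PV\operatorname{Diag}(w'),\qquad\Theta=\operatorname{Diag}(w)T .$$

Then $Y\widetilde S=U\Theta$, and (5) gives $\sum_iv_i^\top y_i=\operatorname{Tr}P$. By (5) and Lemma 6,

$$\frac{\Lambda(Z)}{\Lambda(B)}=(\det P)^{1/m}\le\frac{\operatorname{Tr}P}m\le\frac{\|\Theta\|_1}m\le\frac1m\sum_cw_c=1 .$$

Hence $(Z,\widetilde S)$ is optimal.

If $(B,T)$ is also optimal, equality holds in Lemma 6. The square matrix $W$ has at most one nonzero in each row. It has no zero column, because $Y=UW$ has none. It is therefore monomial. With $M=\operatorname{Diag}(w)^{-1}W$, we have $Z=BM$ and $T=M\widetilde S$, so (8) identifies $(GA,S)$. □
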